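# When Transients Hurt: Sharp Linear RNN Scaling Laws without Eigenbasis Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the benefit of training on transients survive a small misalignment between the initial states and the dynamics? Chen et al. (2026) proved that, in a Gaussian-sketched linear recurrent model with a common eigenbasis, a heavy initialization spectrum improves the scaling exponents and constant-length trajectories are compute-optimal. We determine the worst-case risk of gradient descent, up to constants, when the initial covariance is rotated by at most $\varepsilon$. Any fixed $\varepsilon>0$ removes the improvement in the exponents, and a random rotation of that size suffices. Short trajectories then become polynomially harmful: the oracle shift dominates the approximation error, and the compute-optimal length grows polynomially. When all eigenbases are arbitrary, trajectories of length $P$ impose a worst-case risk floor $P^{-(2r+o(1))P}$ on every learner, where $j^{-r}$ is the teacher spectrum. Gradient descent attains this floor.

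## 1 Introduction

Suppose the initial states of the training trajectories are rotated by a small angle, while their spectrum, the dynamics and the prediction task stay the same. Is it still best to spend a token budget on many short trajectories?

Chen et al. (2026) studied the unrotated problem, building on scaling laws for sketched regression (Lin et al., 2024, 2025). They showed that transients can excite weak directions and improve bias and variance. They also showed that the shift between the training and stationary optima is bounded by the approximation error, and that constant length is compute-optimal.

Their analysis takes the transition matrix, the innovation covariance and the initial covariance to be diagonal in one basis. They describe this as involving no loss of generality, because the sketch is rotation invariant. That invariance removes a common rotation of the three matrices, but not a relative one. We determine how far their conclusions extend under relative rotations. Our contributions are the following.

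1. **A sharp law for every tilt.** We prove matching worst-case bounds for empirical gradient descent (GD) in terms of width, trajectory count, length, horizon and tilt. The aligned rates survive exactly when the tilt is below an explicit negative power of the gain that transients would provide.
2. **A fixed tilt turns the gain into a loss.** Under an arbitrarily small fixed rotation, the oracle shift exceeds the approximation error by a power of the width. Bounded length then has a strictly worse compute exponent than training without transients.
3. **Bounded length fails for every learner.** If the transition matrix may also be rotated, then length $\Theta(\log(1/\mathcal E)/\log\log(1/\mathcal E))$ is necessary and sufficient to reach risk $\mathcal E$ with unlimited width and data.

The main tool is a comparison that needs no commutativity. Conditionally on the latent data, the sketched GD residual is close to a fixed positive contraction, comparable from above to a ridge residual. The length result combines polynomial interpolation with a two-point construction.

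**Notation.** We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants that depend only on the fixed quantities in Assumptions 1 and 3. The letters $c,C$ denote such constants. The operator norm is $\|\cdot\|$, and $\mu_j(X)$ is the $j$-th largest eigenvalue. For $X\succeq0$, put $X_\lambda=X+\lambda I$.

## 2 Preliminary

### 2.1 Problem Setup

**Teacher and observations.** We use the model of Chen et al. (2026). There are $N$ independent trajectories of length $P\ge2$ in $\mathbb R^d$:
$$x_{i,p+1}=Ax_{i,p}+\xi_{i,p+1},\qquad x_{i,0}\sim\mathcal N(0,\Sigma_0),\quad \xi_{i,p}\sim\mathcal N(0,\Sigma_\xi).$$
The learner sees $u_{i,p}=Sx_{i,p}$ for $0\le p\le P$. The sketch $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries. We take $d$ even, with $d\ge C_{\rm amb}M$ for a large constant $C_{\rm amb}$, and put $T=NP$.

Define
$$\widehat H=\frac1T\sum_{i}\sum_{p<P}x_{i,p}x_{i,p}^\top,\qquad \widehat C=\frac1T\sum_i\sum_{p<P}u_{i,p+1}u_{i,p}^\top,$$
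together with $H=\mathbb E\widehat H$, $\widehat G=S\widehat HS^\top$ and $G=SHS^\top$.

**Stationary evaluation.** Let $D=\sum_{q\ge0}A^q\Sigma_\xi A^q$ be the stationary covariance. The excess risk of $B\in\mathbb R^{M\times M}$ is
$$\mathcal E(B)=\tfrac12\|(BS-SA)D^{1/2}\|_F^2.$$
The training oracle is $B^*=SAHS^\top G^{-1}$. Set $\mathrm{Approx}=\inf_B\mathcal E(B)$ and $\mathrm{Shift}=\mathcal E(B^*)-\mathrm{Approx}$.

**Safeguarded gradient descent.** Starting at $B_0=0$, iterate
$$B_t=B_{t-1}-\bar\eta_t(B_{t-1}\widehat G-\widehat C),\qquad \bar\eta_t=\eta_t\min\{1,(2\eta_{\max}\|\widehat G\|)^{-1}\},$$
where $\eta_{\max}=\max_t\eta_t$. The horizon is $R=\sum_{t\le L}\eta_t$. We study $\mathcal E_{\rm GD}=\mathbb E\,\mathcal E(B_L)$, averaged over both data and sketch.

### 2.2 Standing assumptions

**Assumption 1 (Spectra).** The matrices $A,\Sigma_\xi,\Sigma_0$ are symmetric positive definite. Their eigenvalues satisfy $a_j\le\rho<1$ and
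$$a_jj^{r},\quad\sigma_{\xi,j}j^{\alpha},\quad\sigma_{0,j}j^{\theta}\ \in[c_\star,1/c_\star]$$
for a fixed $0<c_\star\le\rho/3$. The exponents obey $0<2r<1$, $\theta>1$ and $\alpha-2r\le\theta\le\alpha$.

This is Regime II of Chen et al., where transients help, together with its boundary. Put $\delta=\alpha-\theta$ and $b=\alpha+2r-1$.

**Assumption 2 (Tilted initialization).** The matrices $A$, $\Sigma_\xi$ and $\bar\Sigma_0$ are diagonal in a basis $(e_j)$, with entries $a_j$, $\sigma_{\xi,j}$ and $\sigma_{0,j}$. The initial covariance is $\Sigma_0=O\bar\Sigma_0O^\top$, where $O$ is orthogonal and $\|O-I\|\le\varepsilon\le1$.

Under Assumption 2 the evaluation task is exactly that of Chen et al. In particular, their Appendix B gives $\mathrm{Approx}\asymp M^{-b}$ with probability at least $1-e^{-cM}$. This is the only result of theirs that we use.

Define the angle $\phi$ by $2\sin(\phi/2)=\varepsilon$. To *rotate the pair* $(j,j')$ means to map
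$$e_j\mapsto\cos\phi\,e_j-\sin\phi\,e_{j'},\qquad e_{j'}\mapsto\sin\phi\,e_j+\cos\phi\,e_{j'}.$$
Let $O_\varepsilon$ rotate every pair $(j,d+1-j)$ with $j\le d/2$. Then $\|O_\varepsilon-I\|=\varepsilon$.

**Assumption 3 (Learning rates).** The steps are deterministic, with $0<\eta_t\le\eta_0$ for a sufficiently small constant $\eta_0$. The horizon satisfies $R\le M^{C_R}$ for a fixed $C_R>\alpha$.

## 3 Main result

Define the resolution $\lambda$ and the cutoff $k\le M$ by
$$h(t)=t^{-\alpha}+P^{-1}t^{-\theta},\qquad \lambda=\max\{1/R,\ h(M)\},\qquad h(k)=\lambda.$$
Training is *saturated* if $R>1/h(M)$. Throughout, $k$ exceeds a sufficiently large constant. The tilt introduces a second cutoff $m\le k$:
$$m=(\varepsilon^2/\lambda)^{1/\alpha},\qquad n=m+k^{1-\alpha}/\lambda,$$
$$\mathsf B=k^{-b}+\lambda m\,k^{-2r}+\varepsilon^2\lambda\,m^{1-2r}.$$

**Theorem 3.1 (Scaling law under a tilt).** Suppose Assumptions 1–3 hold and $N\ge C_1k^2/n$ for a large constant $C_1$.

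**(i) Every tilt.** We have $\mathcal E_{\rm GD}\lesssim\mathsf B+n/(NP)$. If $k\le c_{\rm unsat}M$ for a small constant $c_{\rm unsat}$, then uniformly in $\varepsilon\in[0,1]$,
$$\boxed{\ \sup_{\|O-I\|\le\varepsilon}\mathcal E_{\rm GD}\asymp\mathsf B+\frac n{NP}.\ }$$

**(ii) A fixed tilt.** Fix $\varepsilon>0$, allow constants to depend on it, and take $O=O_\varepsilon$. Whether or not training is saturated,
$$\boxed{\ \mathcal E_{\rm GD}\asymp\lambda^{b/\alpha}+\frac{\lambda^{-1/\alpha}}{NP},\qquad \lambda\asymp\frac1R+\frac1{M^\alpha}+\frac1{PM^\theta}.\ }$$
The training oracle satisfies
$$\boxed{\ \mathbb E[\mathrm{Approx}+\mathrm{Shift}]\asymp M^{-b}\,(1+M^\delta/P)^{b/\alpha}.\ }$$
If $d\ge C_{\rm amb}M^\alpha$, each of these two laws also holds for $O=QO_\varepsilon Q^\top$, with probability at least $0.99$ over a Haar orthogonal matrix $Q$.

The next theorem drops Assumption 2.

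**Theorem 3.2 (Arbitrary eigenbases).**

**(i) Upper bound.** Suppose Assumptions 1 and 3 hold and $N\ge C_1k^2\lambda^{1/\alpha}$. Fix $\gamma\in(0,2r)$ and put $\omega=P^{-(2r-\gamma)P}$. With constants depending on $\gamma$,
$$\mathcal E_{\rm GD}\lesssim\lambda^{b/\alpha}+\omega+\Big(1+\frac\omega\lambda\Big)\frac{\lambda^{-1/\alpha}}{NP}.$$
If $A$ and $\Sigma_\xi$ commute, this holds with $\omega=0$.

**(ii) Lower bound for every learner.** For every $M,N,P$ and all sufficiently large $d$, there are two systems satisfying Assumption 1 with the following property. Every estimator $\widehat B$ based on the observations and on $S$ has, on at least one of them,
$$\boxed{\ \mathbb E\,\mathcal E(\widehat B)\ge\tfrac14(\rho/6)^{2P+2}\big((P+2)!\big)^{-2r}.\ }$$

Thus the best worst-case risk at length $P$, over all widths, sample sizes and learners, is $P^{-(2r+o(1))P}$. Once $\omega\le\lambda$, the small rotation $O_\varepsilon$ is as bad for GD, up to constants, as the worst arrangement of all three eigenbases.

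**Proof sketch.** Rotate a pair $(j,j')$ with $j'$ beyond the cutoff. Transients strongly excite $Oe_j$. The orthogonal direction $z=Oe_{j'}$ receives variance only of order $\varepsilon^2j^{-\alpha}+h(j')$, which is below $\lambda$ when $j\gg m$. GD therefore misses the component $\sin\phi\,z$ of the stationary input $e_j$. Applying $A$ to this component and summing over $j\asymp m$ gives the two new terms of $\mathsf B$.

Lemma E.3 transfers this calculation to sketched, dependent data. Appendices B and C bound bias and variance, and Appendix A combines them. Appendix D treats trajectory length.

### 3.1 Interpretations

**The exact tolerance.** Let $s=1+k^\delta/P$, the factor by which aligned transients amplify the training spectrum at the cutoff. Since $\lambda=sk^{-\alpha}$,
$$\mathsf B=k^{-b}\big[1+\varepsilon^{2/\alpha}s^{1-1/\alpha}+\varepsilon^{4-2b/\alpha}s^{b/\alpha}\big],\qquad n=\frac ks\big[1+\varepsilon^{2/\alpha}s^{1-1/\alpha}\big].$$
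Setting $\varepsilon=0$ recovers the rates of Chen et al. Both rates persist if and only if
$$\varepsilon^2\lesssim s^{-\max\{\alpha-1,\ b/(2\alpha-b)\}}.$$
Our sample condition asks for at most $N\gtrsim ks$. It is implied by theirs whenever $P\le M^\delta$.

**Transients use up width.** At a fixed tilt, transients no longer improve the exponent of $R$. They still raise the resolution of the sketch from $M^{-\alpha}$ to $h(M)$. For bounded $P$ and $\delta>0$, the expected Shift is of order $M^{-b\theta/\alpha}$. It exceeds Approx by the factor $M^{b\delta/\alpha}$.

**Discarding the transient.** Dropping the first transition replaces $\Sigma_0$ by $A\Sigma_0A+\Sigma_\xi$, whose eigenvalues are $\asymp j^{-\alpha}$ by Weyl's inequalities. Under Assumption 2 and for $P\ge3$, Theorem 3.2(i) then applies with $\theta=\alpha$ and $\omega=0$. So the loss in Theorem 3.1(ii) comes from training on the transient itself. The floor in Theorem 3.2(ii) cannot be removed by any such change.

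### 3.2 Compute-optimal allocation

As in Chen et al., compute is $\mathcal C=NPM^2L$, and we optimize within the range covered by the theorems.

**Corollary 3.3.** Fix $\varepsilon>0$, take $O=O_\varepsilon$, and let $\kappa$ be large. Reaching $\mathcal E_{\rm GD}\lesssim\kappa^{-b}$ requires
$$\boxed{\ NP\gtrsim\kappa^{\alpha+2r},\qquad \mathcal C\gtrsim\kappa^{2\alpha+2r+2}\,(1+\kappa^\delta/P)^{2/\theta}.\ }$$
Both orders are attained together whenever $2\le P\le\kappa^\delta\log\kappa$.

In the worst case over all eigenbases, the optimal compute has order $\kappa^{2\alpha+2r+2}$. The shortest length attaining it has order
$$P\asymp\kappa^\delta+\frac{\log\kappa}{\log\log\kappa}.$$

Under alignment, $P=2$ reaches the same risk with $\kappa^{\theta+2r}$ tokens and compute $\kappa^{2\theta+2r+2}$.

## 4 Example

Chen et al. run their Regime II experiments at $(\alpha,\theta,r)=(1.8,1.25,0.35)$. The table gives the risk decay exponents at these parameters. The entries are computed from the theorems; we ran no simulations.

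| Resource | Aligned, bounded $P$ | Fixed tilt, best $P$ | Fixed tilt, bounded $P$ |
|---|---|---|---|
| Width (training oracle) | 1.500 | 1.500 | 1.042 |
| Tokens | 0.769 | 0.600 | 0.600 |
| Compute | 0.288 | 0.238 | 0.209 |

For bounded $P$, the aligned rates persist exactly when $\varepsilon\lesssim k^{-0.22}$.

## 5 Related work

**Solvable scaling-law models.** The model, the risk components and the aligned rates are due to Chen et al. (2026), who extend Lin et al. (2024, 2025). We also borrow two of their proof ideas: covariance concentration at scale $\lambda$, and comparison of the noise term with a population filter. Jacot et al. (2020) showed that Gaussian features act on average like a ridge penalty, and Lemma E.3 follows that viewpoint.

**Distribution shift.** Wu et al. (2026) obtain gains from auxiliary data with a heavier spectrum. Their minimax characterization allows general covariances, while their scaling exponents assume aligned spectra. Tripuraneni et al. (2021) and Atanasov et al. (2025) give asymptotic risk formulas for random features under covariate shift. We are not aware of an earlier sharp law in the rotation size.

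**Learning from trajectories.** Tu et al. (2024) analyze many trajectories in finite dimension, including evaluation beyond the training horizon. Mas and Roche (2026) give minimax rates for stationary functional autoregression. Tsiamis and Pappas (2021) use weakly excited chains to show that identification can be hard. Our length lower bound also uses a chain. Here the chain is symmetric and has power-law spectrum, and the sketch hides its far end.

## 6 Conclusion

The gain from transients requires alignment to a precision that increases with scale. At any fixed tilt, the best exponents of GD are those of stationary data, and training on all transitions needs polynomially long trajectories to reach the best compute exponent. With arbitrary eigenbases, bounded length prevents consistency for every learner.

Theorem 3.1 concerns GD and the least-squares oracle, and it needs $N\gtrsim k$. For saturated training with $\varepsilon\to0$, we prove only the upper bound.

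---

## A Preliminaries and proofs of the main results

### A.1 Decomposition and the good event

The state recursion gives
$$H=\frac1P\sum_{q<P}A^q\Sigma_0A^q+\sum_{q<P}\frac{P-1-q}{P}A^q\Sigma_\xi A^q\ \succeq\ \frac{\Sigma_0}P+\frac{\Sigma_\xi}2.\tag{1}$$
If $A$ and $\Sigma_\xi$ commute, then $D\preceq\Sigma_\xi/(1-\rho^2)\preceq CH$.

Let $\psi(x)=\prod_t(1-\eta_tx)$ and $g(x)=(1-\psi(x))/x$. For $\Gamma\succeq0$, put
$$F_\Gamma=\lambda\Gamma_\lambda^{-1},\qquad \Psi_\Gamma=I-\Gamma S^\top g(S\Gamma S^\top)S.$$
Write $F=F_H$ and $W=T^{-1}\sum_{i}\sum_{p<P}\xi_{i,p+1}x_{i,p}^\top$. When the safeguard is inactive, $B_L=\widehat Cg(\widehat G)$. For a fixed test covariance $\Delta$ with $\operatorname{Tr}\Delta\lesssim1$, it follows that
$$(B_LS-SA)\Delta^{1/2}=\mathcal V-\mathcal B,$$
$$\mathcal B=SA\Psi_{\widehat H}\Delta^{1/2},\qquad \mathcal V=SWS^\top g(\widehat G)S\Delta^{1/2}.$$
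Unless stated otherwise, $\Delta=D$.

Put $\nu=C\sqrt{k/N}$. Since $n\le2k$ and $\lambda^{-1/\alpha}\le k$, either sample condition makes $\nu$ as small as we wish when $C_1$ is large. The good event $\mathcal G$ is the intersection of the following events.

- **(G1)** The conclusion of Lemma E.2(b) holds for $\widehat H$. In particular $\|H_\lambda^{-1/2}(\widehat H-H)H_\lambda^{-1/2}\|\le\nu$, so $F_{\widehat H}\preceq2F$.
- **(G2)** The event $\Omega$ of Lemma E.3 holds for $\Gamma=H$ and for $\Gamma=\widehat H$. That lemma applies conditionally on the latent data, which are independent of $S$.
- **(G3)** We have $\frac12\|X\|_F^2\le\|SX\|_F^2\le2\|X\|_F^2$ for the finitely many deterministic matrices $X$ used below.
- **(G4)** We have $\|G_\lambda^{-1/2}(\widehat G-G)G_\lambda^{-1/2}\|\le\nu$.

To justify (G4), split $G$ into rank-one terms along the eigenvectors of $H$. By (10) and (G3),
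$$\operatorname{Tr}(GG_\lambda^{-1})\le\#\{i:\mu_i(H)>\lambda\}+2\|S(I-F)^{1/2}\|_F^2\lesssim k.\tag{2}$$
So Lemma E.2(b) applies conditionally on $S$. Altogether $\mathbb P(\mathcal G^c)\lesssim e^{-ck}$. On $\mathcal G$ we have $\|\widehat G\|\lesssim1$, so the safeguard is inactive.

The safeguard always gives $\|B_L\|_F\le R\|\widehat C\|_F$. Assumption 3 gives $R\le k^C$, and each fixed moment of $\|Sx_{i,p}\|$ is bounded. By Cauchy–Schwarz, restricting the risk to $\mathcal G$ changes it by $O(e^{-ck})$. This is negligible against $k^{-b}$, and we omit such terms. Write
$$\|X\|_*=\big(\mathbb E[\mathbf 1_{\mathcal G}\|X\|_F^2]\big)^{1/2}.$$

Let $\Pi$ project onto the eigenvectors of $A$ with indices $j\le M/4$. Lemma E.3 provides a matrix $\bar\Psi$, depending only on $\widehat H$ and commuting with it, such that
$$0\preceq\bar\Psi\preceq CF,\qquad 0\preceq I-\bar\Psi\preceq C(I-F_{\widehat H}),\tag{3}$$
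$$\|\mathcal B-S\Pi A\bar\Psi\Delta^{1/2}\|_*^2\lesssim M^{-2r}\operatorname{Tr}(F\Delta).\tag{4}$$
Together with Lemma C.1(i), this gives
$$\|\mathcal V-\mathcal B\|_*^2\lesssim\|A\bar\Psi\Delta^{1/2}\|_*^2+\Big(M^{-2r}+\frac1{\lambda T}\Big)\operatorname{Tr}(F\Delta)+\frac{k^2\chi}{NT}.\tag{5}$$
Here one may take $\chi=1$ if $\Delta\preceq CH$, and $\chi=\operatorname{Tr}\Delta/\lambda$ in every case.

### A.2 Proof of Theorem 3.1

**Upper bound.** Note that $\lambda nk^{-2r}\le\mathsf B$ and $k\le M$. Lemma B.1 and (4) therefore give $\|\mathcal B\|_*^2\lesssim\mathsf B$. Inequality (5) gives $\mathcal E_{\rm GD}\lesssim\mathsf B+n/T$.

**Lower bound in (i).** Bias and noise could cancel, so we separate them in output space. Fix a large integer $j_0$. Let $\mathsf P$ project onto the orthogonal complement of $Se_1,\dots,Se_{j_0}$. Let $\Pi^\circ$ project onto the $e_j$ with $j_0<j\le M/4$.

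On $\mathcal G$, the map $S$ is bounded below by $1/4$ on the range of $\Pi$. Hence $\|\mathsf PS\Pi x\|\ge\|\Pi^\circ x\|/4$. By (4), Lemma B.1 and Lemma C.1(ii),
$$\sqrt{2\mathcal E_{\rm GD}}\ge\tfrac14\|\Pi^\circ A\bar\Psi D^{1/2}\|_*-CM^{-r}\sqrt{\lambda n}-\tau\sqrt{n/T},\tag{6}$$
where $\tau^2=C(j_0^{1-\alpha}+1/C_1)$.

Lemma B.3 provides a rotation for which the first term is $\gtrsim\sqrt{\mathsf B}$. We use $O_{\rm near}$ in the tilt-dominated case of Appendix B.2, and $O=I$ otherwise. The second term is at most $Cc_{\rm unsat}^r\sqrt{\mathsf B}$ and is absorbed. With $E=\sup_O\sqrt{2\mathcal E_{\rm GD}}$, we obtain the first of the inequalities
$$E\ge c\sqrt{\mathsf B}-\tau\sqrt{n/T},\qquad E\ge c\sqrt{n/T}-C\sqrt{\mathsf B}.\tag{7}$$

The second follows from $\|\mathcal V-\mathcal B\|_*\ge\|\mathcal V\|_*-\|\mathcal B\|_*$ and Lemma C.1(iii). The choice $O=I$ supplies the part $k^{1-\alpha}/\lambda$ of $n$. In the tilt-dominated case, $O_{\rm near}$ supplies the part $m$. Otherwise $m\lesssim k^{1-\alpha}/\lambda$.

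The constants $c,C$ in (7) do not depend on $j_0$ or on large $C_1$. Add $c/(2C)$ times the second inequality to the first, and choose $\tau\le c^2/(4C)$. This gives $E^2\gtrsim\mathsf B+n/T$.

**Part (ii).** For fixed $\varepsilon$ we have $n\asymp m\asymp\lambda^{-1/\alpha}$ and $\mathsf B\asymp m^{-b}$. If the parameters are not tilt-dominated, then also $k\asymp m$. We verify (7) for the given rotation.

The second inequality follows from Lemma C.1(iii). For the first, take a small constant $c'$. If $m\le c'M$, use (6) and Lemma B.3. The error $M^{-2r}\lambda n\asymp(m/M)^{2r}\mathsf B$ is absorbed. If $m>c'M$, use
$$\mathcal E_{\rm GD}\ge\mathbb E\,\mathrm{Approx}\gtrsim M^{-b}\gtrsim\mathsf B.$$

For the oracle, repeat the bias argument with $\widehat H=H$, $\mathcal V=0$, $g(x)=1/x$ and $\lambda=h(M)$. Lemmas E.1 and E.3 cover this filter. Off the good event, $D\preceq CH$ and the training optimality of $B^*$ give $\mathcal E(B^*)\lesssim\|SAH^{1/2}\|_F^2$, which has bounded moments. Thus $\mathbb E\,\mathcal E(B^*)\asymp h(M)^{b/\alpha}$, as claimed. ∎

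### A.3 Proof of Theorem 3.2

Put $m=\lambda^{-1/\alpha}\le M$. Lemma D.1 gives $D\preceq2D_1+2D_2$. The risk is linear and monotone in the test covariance, so we apply (5) to each part.

For $D_1$, let $Y=\bar\Psi D_1^{1/2}$. Since $\bar\Psi^2\preceq CF$ and $D_1\preceq CH$,
$$\|Y\|^2\lesssim\lambda,\qquad \|Y\|_F^2\lesssim\operatorname{Tr}(FD_1)\lesssim\lambda\operatorname{Tr}\big(D_1(D_1+\lambda I)^{-1}\big)\lesssim\lambda m.$$
Splitting the spectrum of $A$ at index $m$ gives
$$\|AY\|_F^2\lesssim m^{1-2r}\|Y\|^2+m^{-2r}\|Y\|_F^2\lesssim m^{-b}.$$
So $D_1$ contributes $O(m^{-b}+m/T)$.

For $D_2$, use $\|A\bar\Psi\|\le1$ and $\operatorname{Tr}(FD_2)\le\operatorname{Tr}D_2\lesssim\omega$. Its contribution is $O(\omega+\omega m/(\lambda T))$. This proves (i). Part (ii) is proved in Appendix D.2. ∎

### A.4 Proof of Corollary 3.3

By Theorem 3.1(ii), the target risk forces $\lambda\lesssim\kappa^{-\alpha}$, and then $T\gtrsim\kappa^{1+b}$. The bound on $\lambda$ forces
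$$L\gtrsim R\gtrsim\kappa^\alpha,\qquad M\gtrsim\kappa(1+\kappa^\delta/P)^{1/\theta}.$$
Multiplying gives the compute bound.

Conversely, take $R$, $M$ and $T$ of these orders, with a constant step size. For $P\le\kappa^\delta\log\kappa$,
$$Pk^2/n\lesssim\kappa P(1+\kappa^\delta/P)^2\lesssim\kappa^{1+2\delta}\log\kappa=o(T).$$
The last step uses $\alpha>1+\delta$ and $2r\ge\delta$. So the sample condition holds.

For arbitrary eigenbases, the bound just proved shows that $P\gtrsim\kappa^\delta$ is necessary for optimal compute. Theorem 3.2(ii) shows that $P\gtrsim\log\kappa/\log\log\kappa$ is necessary. Taking $P$ to be a large multiple of their sum gives $\omega\le\lambda$. Theorem 3.2(i) then proves sufficiency. ∎

## B Bias bound

Assumption 2 and event (G1) are in force. Thus $D$ is diagonal with $D_{jj}\asymp j^{-\alpha}$.

### B.1 Upper bound

**Lemma B.1.** We have
$$F_{jj}\lesssim\varepsilon^2+(j/k)^\theta,\qquad \operatorname{Tr}(FD)\lesssim\lambda n,\qquad \|A\bar\Psi D^{1/2}\|_F^2\lesssim\mathsf B.$$

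*Proof.* In this proof $i,j$ range over powers of two. Let $\Pi_j$ project onto the coordinates in $[j,2j)$, and put $f_j=\|F^{1/2}\Pi_j\|^2\le1$. By (1),
$$\|F^{1/2}\Sigma_\xi^{1/2}\|^2\le2\lambda,\qquad \|F^{1/2}O\bar\Sigma_0^{1/2}\|^2\le\lambda P.$$
Hence $f_j\lesssim\lambda j^\alpha$ and $f_j\lesssim\varepsilon^2+\lambda Pj^\theta$. Since $\lambda\le2\max\{k^{-\alpha},k^{-\theta}/P\}$,
$$f_j\lesssim\min\big\{\lambda j^\alpha,\ \varepsilon^2+\min\{1,(j/k)^\theta\}\big\}.\tag{8}$$
This proves the first claim. As $\delta<1$, summation gives the second:
$$\operatorname{Tr}(FD)\lesssim\sum_jj^{1-\alpha}f_j\lesssim\lambda m+k^{1-\alpha}=\lambda n.$$

By (3), the block $\Pi_i\bar\Psi\Pi_j$ has squared operator norm $\lesssim f_if_j$. Its rank is at most $\min\{i,j\}$. Summing over $i$ with (8) and $0<2r<1<\theta$ gives
$$\|A\bar\Psi D^{1/2}\|_F^2\lesssim\sum_{i,j}i^{-2r}j^{-\alpha}\min\{i,j\}f_if_j\lesssim\sum_jj^{1-\alpha}f_j\,(\varepsilon^2j^{-2r}+k^{-2r}).$$

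The indices with $\varepsilon^2j^{-2r}\le k^{-2r}$ contribute $O(\lambda nk^{-2r})$. For the others, $j<k$ and $\varepsilon^2>(j/k)^\theta$, so $f_j\lesssim\min\{\lambda j^\alpha,\varepsilon^2\}$. They contribute $O(\varepsilon^2\lambda m^{1-2r})$. ∎

### B.2 Lower bound

Call the parameters *tilt-dominated* if $\mathsf B>C_2k^{-b}$. In that case let $J$ be the set of integers in $[j_1,2j_1)$, where $j_1=\lceil C_3m\rceil$.

Constants are chosen in this order: a small $c_3$, then $C_3$, then $C_2$, $c_{\rm unsat}$ and $C_{\rm amb}$, then $j_0$ and $C_1$. Finally $k$ is taken large.

**Lemma B.2 (Unexcited directions).** In the tilt-dominated case, $J\subset(j_0,k/4]$ and $F_{jj}\le C\varepsilon^2$ on $J$, with $C$ independent of $c_3$ and $C_3$. Moreover, at least half of the $j\in J$ have a unit vector $z_j$ with
$$\langle z_j,e_j\rangle=\sin\phi,\qquad z_j^\top Hz_j\le c_3\lambda.\tag{9}$$
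This holds for each of the following rotations:

- $O_{\rm near}$, which rotates the pairs $(j,j+\lceil C_3k\rceil)$ for $j\in J$;
- $O_\varepsilon$;
- $QO_\varepsilon Q^\top$, with probability at least $0.99$, provided $d\ge C_{\rm amb}M^\alpha$.

*Proof.* Put $\Lambda=\varepsilon^2(k/m)^\theta=\lambda k^\theta m^\delta\le2m^\delta$. Then
$$\mathsf Bk^b=1+\Lambda(m/k)^{1-\delta}+\Lambda^2(m/k)^{2\theta-b}.$$
Both exponents are positive, because $2\theta-b=(1-\delta)+(\theta-2r)$. So a large $C_2$ forces $\Lambda$, and hence $k/m$, to be large. It also forces $m>j_0$ for large $k$, since otherwise the right side tends to $1$.

It follows that $J\subset(j_0,k/4]$ and $(j/k)^\theta\le\varepsilon^2$ on $J$. Lemma B.1 now bounds $F_{jj}$.

*Deterministic rotations.* Let $j'$ be the partner of $j$, so $j'\ge C_3k$. Take $z_j=Oe_{j'}$. The innovation part of (1) contributes at most $z_j^\top Dz_j\lesssim\varepsilon^2j^{-\alpha}+j'^{-\alpha}$.

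The vector $O^\top A^qz_j$ lies in the span of $e_j$ and $e_{j'}$. Its $e_j$ coordinate is $\sin\phi\cos\phi\,(a_j^q-a_{j'}^q)$, which vanishes at $q=0$. Its other coordinate is at most $\rho^q$. Summing over $q$ and using $\theta+2r\ge\alpha$ gives
$$z_j^\top Hz_j\lesssim\varepsilon^2j^{-\alpha}+h(j')\lesssim\lambda/C_3.$$

*Random rotation.* Write $O=\cos\phi\,I+\sin\phi\,\mathsf J$. Here $\mathsf J$ is orthogonal and skew-symmetric, and its law is invariant under conjugation. The vector $f=\mathsf J^\top e_j$ is uniform on the unit sphere of $e_j^\perp$. Take $z_j=Of=\sin\phi\,e_j+\cos\phi\,f$. Then $\mathbb E\,z_j^\top Dz_j\lesssim\varepsilon^2j^{-\alpha}+1/d$.

Put $y=A^qf-(f^\top A^qf)f$. Expanding gives
$$O^\top A^qz_j=\sin\phi\cos\phi\,(a_j^q-f^\top A^qf)\,e_j+\sin^2\!\phi\,a_j^qf+\cos^2\!\phi\,A^qf+\sin\phi\cos\phi\,\mathsf J^\top y.$$
Given $f$, the vector $\mathsf J^\top y$ is uniform on a sphere of radius $\|y\|\le\rho^q$ in $\{e_j,f,y\}^\perp$. So each of the last three terms has expected squared $\bar\Sigma_0$-norm $O(\rho^{2q}/d)$.

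The first term vanishes at $q=0$. For $q\ge1$ it contributes $O(\rho^{2q}\varepsilon^2j^{-\theta-2r})$, because $\mathbb E\|Af\|^2\lesssim d^{-2r}$. Hence
$$\mathbb E\,z_j^\top Hz_j\lesssim\varepsilon^2j^{-\alpha}+1/d\lesssim\lambda/C_3.$$
For large $C_3$, each $j$ violates (9) with probability at most $1/200$. Markov's inequality applied to the number of violations finishes the proof. ∎

**Lemma B.3.** Put $\mathsf L=\|\Pi^\circ A\bar\Psi D^{1/2}\|_F^2$.

1. If $k\le c_{\rm unsat}M$, then $\mathsf L\gtrsim k^{-b}$ for every $O$.
2. For the rotations of Lemma B.2, $\mathsf L\gtrsim\varepsilon^2\lambda m^{1-2r}$.
3. For $O_{\rm near}$ and $k\le c_{\rm unsat}M$, also $\mathsf L\gtrsim\lambda mk^{-2r}$.

*Proof.* By (3), $\operatorname{Tr}(I-\bar\Psi)\lesssim k$. For a large constant $C_4$, at least half of the indices in $[C_4k,2C_4k)$ therefore have $\bar\Psi_{jj}\ge1/2$. These diagonal entries prove the first claim.

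Now let $j$ satisfy (9). By (G1), $z_j^\top\widehat Hz_j\le(2c_3+\nu)\lambda$. In a common eigenbasis, an eigenvalue $\mu$ of $\widehat H$ corresponds to an eigenvalue of $I-\bar\Psi$ of size at most
$$\frac{C\mu}{\mu+\lambda}\le C\sqrt{\frac\mu\lambda}\sqrt{\frac\lambda{\mu+\lambda}}.$$
Cauchy–Schwarz gives
$$|\langle z_j,(I-\bar\Psi)e_j\rangle|\lesssim\sqrt{(c_3+\nu)F_{jj}}\lesssim\sqrt{c_3+\nu}\ \varepsilon.$$
For small $c_3$ and $\nu$, it follows that $\langle z_j,\bar\Psi e_j\rangle\ge\frac12\sin\phi\gtrsim\varepsilon$.

Since $0\preceq\bar\Psi\preceq I$, we get $\bar\Psi_{jj}\ge\|\bar\Psi e_j\|^2\gtrsim\varepsilon^2$. Therefore $\|\Pi^\circ A\bar\Psi e_j\|\gtrsim\varepsilon^2m^{-r}$.

In the third case, $z_j$ lies in the range of $\Pi^\circ$ and $\|A^{-1}z_j\|\lesssim k^r$. So also $\|\Pi^\circ A\bar\Psi e_j\|\gtrsim\varepsilon k^{-r}$.

Square these bounds and sum over the $\asymp m$ such indices, with weights $D_{jj}\asymp m^{-\alpha}=\lambda/\varepsilon^2$. ∎

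## C Variance bound

**Lemma C.1.**

**(i)** With $\chi$ as in (5),
$$\|\mathcal V\|_*^2\lesssim\frac{\operatorname{Tr}(F\Delta)}{\lambda T}+\frac{k^2\chi}{NT}.$$

**(ii)** In the setting of Theorem 3.1, $\|\mathsf P\mathcal V\|_*^2\lesssim(j_0^{1-\alpha}+1/C_1)\,n/T$.

**(iii)** In the same setting, with $\mathsf v=\operatorname{Tr}(HH_\lambda^{-2}D)$,
$$\|\mathcal V\|_*\ge c\sqrt{\mathsf v/T}-C\sqrt{n/(C_1T)}-Ce^{-ck}.$$
Here $\mathsf v\gtrsim k^{1-\alpha}/\lambda$ for $O=I$, and $\mathsf v\gtrsim m$ for the rotations of Lemma B.2. If $\lambda k^\alpha\lesssim1$, then $\mathsf v\gtrsim k$ for every $O$.

*Proof.* Let $\mathcal V_0$ be $\mathcal V$ with $g(G)$ in place of $g(\widehat G)$. The summands of $W$ are martingale differences. Hence, for $S$-measurable matrices $X,Y$,
$$\mathbb E[\|XWY\|_F^2\mid S]=T^{-1}\operatorname{Tr}(X\Sigma_\xi X^\top)\operatorname{Tr}(Y^\top HY).$$
Lemma E.1 and (G4) give, on $\mathcal G$,
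$$\|\mathcal V-\mathcal V_0\|_F\lesssim\nu\,\|SWS^\top G_\lambda^{-1/2}\|_F\,\|G_\lambda^{-1/2}S\Delta^{1/2}\|.$$
The last factor is $O(\sqrt\chi)$. The moment identity, (2) and (G3) therefore give $\|\mathcal V-\mathcal V_0\|_*^2\lesssim k^2\chi/(NT)$.

The same identity shows that
$$\mathbb E[\|\mathcal V_0\|_F^2\mid S]=T^{-1}\operatorname{Tr}(S\Sigma_\xi S^\top)\,\|H^{1/2}S^\top g(G)S\Delta^{1/2}\|_F^2.$$
The trace is $\asymp1$ by (G3). For $\mathsf P\mathcal V_0$ it is replaced by a quantity at most $\sum_{j>j_0}\sigma_{\xi,j}\|Se_j\|^2\lesssim j_0^{1-\alpha}$.

Lemma E.3(c) and Lemma B.1 now prove (i), (ii) and the inequality in (iii). For (iii), restricting to $\mathcal G$ costs $O(e^{-ck})$ by the moment argument of Appendix A.1.

It remains to bound $\mathsf v$. If $O=I$, then $H$ is diagonal with $H_{jj}\asymp h(j)$. The indices in $[k,2k)$ give $\mathsf v\gtrsim k^{1-\alpha}/\lambda$.

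In general, (1) gives $(H^{-1})_{jj}\lesssim j^\alpha$. By Cauchy–Schwarz,
$$(HH_\lambda^{-2})_{jj}\ge\frac{\big((H_\lambda^{-1})_{jj}\big)^2}{(H^{-1})_{jj}},\qquad\text{so}\qquad \mathsf v\gtrsim\sum_j\Big(\frac{F_{jj}}{\lambda j^\alpha}\Big)^2.$$
If $j\in J$ satisfies (9), then $F_{jj}\ge\sin^2\phi/(z_j^\top F^{-1}z_j)\gtrsim\varepsilon^2\asymp\lambda j^\alpha$. This gives $\mathsf v\gtrsim m$.

Finally, $\operatorname{Tr}(I-F)\lesssim k$ implies $F_{jj}\ge1/2$ for at least half of the indices in $[C_4k,2C_4k)$. This proves the last claim. ∎

## D Trajectory length

### D.1 Covering the stationary covariance

**Lemma D.1.** Under Assumption 1, with $\omega$ as in Theorem 3.2, there are $D_1,D_2\succeq0$ such that
$$D\preceq2D_1+2D_2,\qquad D_1\preceq CH,\qquad \operatorname{Tr}\big(D_1(D_1+\lambda I)^{-1}\big)\lesssim\lambda^{-1/\alpha},\qquad \operatorname{Tr}D_2\lesssim\omega.$$

*Proof.* If $A$ and $\Sigma_\xi$ commute, take $D_1=D$ and $D_2=0$. If $P$ is bounded in terms of $\gamma$, take $D_1=0$ and $D_2=D$.

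Otherwise put $\ell=\lfloor(1-\gamma/2)P\rfloor$ and $q_0=\lfloor(1-\gamma/4)P\rfloor$. Order the $a_j$ decreasingly, padding with zeros if $\ell>d$. Let $\pi(x)=\prod_{j\le\ell}(x-a_j)$. Then
$$\|\pi(A)\|\le\prod_{j\le\ell}a_j\le C^\ell(\ell!)^{-r}\lesssim\sqrt\omega.$$

Set $p_q(x)=x^q$ for $q\le q_0$. For $q>q_0$, let $p_q$ be the remainder of $x^q$ modulo $\pi$. Hermite's formulas on the circle $|z|=\rho'=(1+\rho)/2$ read
$$p_q(x)=\frac1{2\pi \mathrm i}\oint\frac{z^q}{\pi(z)}\,\frac{\pi(z)-\pi(x)}{z-x}\,dz,\qquad x^q-p_q(x)=\frac{\pi(x)}{2\pi \mathrm i}\oint\frac{z^q\,dz}{\pi(z)(z-x)}.$$

On this circle, $|\pi(z)|\ge\rho'^{\ell}e^{-C\ell^{1-r}}$. The coefficients in $x$ of $(\pi(z)-\pi(x))/(z-x)$ have absolute sum at most $C\prod_{j\le\ell}(1+a_j)\lesssim e^{C\ell^{1-r}}$. Since $q_0-\ell\ge\gamma P/4-1$, the factor $\rho'^{q_0-\ell}$ absorbs these subexponential factors. Thus, for $q>q_0$,
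$$|p_q|_1\lesssim\rho'^{\,q-q_0},\qquad \|A^q-p_q(A)\|\lesssim\rho'^{\,q-q_0}\sqrt\omega,$$
where $|\cdot|_1$ is the absolute sum of coefficients.

Define
$$D_1=\sum_qp_q(A)\Sigma_\xi p_q(A),\qquad D_2=\sum_q(A^q-p_q(A))\Sigma_\xi(A^q-p_q(A)).$$
The first and last claims follow at once. Cauchy–Schwarz and (1) give
$$D_1\preceq C\sum_{q\le q_0}A^q\Sigma_\xi A^q\preceq C'H.$$
Finally, $\sum_q\|p_q(A)\|^{2/\alpha}\lesssim1$, so (10) gives the third claim. ∎

### D.2 Proof of Theorem 3.2(ii)

**Construction.** Let $A_0=\frac{2\rho}3\operatorname{diag}(j^{-r})$. Form $A_+$ from $A_0$ by placing
$$\beta_j=\tfrac\rho6\,(j(j+1))^{-r/2}$$
in positions $(j,j+1)$ and $(j+1,j)$, for $1\le j\le P+1$. Form $A_-$ by reversing the sign of $\beta_{P+1}$. Then $\frac12A_0\preceq A_\pm\preceq\frac32A_0$, so both matrices satisfy Assumption 1.

Let the permutation $\varsigma$ fix $1$, send $2,\dots,P+2$ to the last $P+1$ indices, and send each $j>P+2$ to $j-P-1$. Both systems use
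$$\Sigma_\xi=\operatorname{diag}(\varsigma(j)^{-\alpha}),\qquad \Sigma_0=\operatorname{diag}(\varsigma(j)^{-\theta}).$$

**Separation.** By tridiagonality, $A_+^qe_1=A_-^qe_1$ for $q\le P$. Put $y=A_\pm^Pe_1$ and $\beta=\prod_{j\le P+1}\beta_j$. Both stationary covariances dominate $yy^\top$, and $(A_+-A_-)y=2\beta e_{P+2}$. For every $B$,
$$\mathcal E_+(B)+\mathcal E_-(B)\ge\tfrac14\|S(A_+-A_-)y\|^2=\beta^2\|Se_{P+2}\|^2.$$

**Indistinguishability.** Condition on $S$. Split the observations into four independent Gaussian parts, according to which coordinates of the initial states and innovations drive them.

1. The part driven by coordinate $1$ has the same law in both systems, because it involves only $A_\pm^qe_1$ with $q\le P$.
2. The part driven by coordinates $2,\dots,P+2$ has covariance tending to zero as $d\to\infty$.
3. The part driven by the next $M$ coordinates has a common law that does not depend on $d$. It is nondegenerate on $\mathbb R^{MN(P+1)}$ almost surely.
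4. The remaining part has the same law in both systems.

The total variation distance between the two systems is at most the distance $\mathrm{TV}_d$ between their sums of parts 2 and 3. This quantity depends only on the first $P+2+M$ columns of $S$, and it tends to zero almost surely.

By the two-point inequality and dominated convergence, the two expected risks of any estimator sum to at least
$$\beta^2\,\mathbb E\big[\|Se_{P+2}\|^2(1-\mathrm{TV}_d)\big]\ge\beta^2/2$$
for large $d$. Finally, $\beta\ge(\rho/6)^{P+1}((P+2)!)^{-r}$. ∎

## E Auxiliary lemmas

Let $\mathcal I=[0,C_0]$ in the unsaturated case and $\mathcal I=[c_0\lambda,C_0]$ in the saturated case. The constants $c_0,C_0$ come from Lemma E.3, and we take $\eta_0\le1/(2C_0)$.

In the saturated case we redefine $g(0)=1/\lambda$. This does not affect $g$ at a matrix with spectrum in $\mathcal I$. We also allow $R=\infty$, meaning $\psi=0$ on $\mathcal I$ and $\psi(0)=1$.

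**Lemma E.1 (Filters).** On $\mathcal I\cup\{0\}$,
$$0\le\psi(x)\le\frac\lambda{x+\lambda},\qquad \frac1{x+\lambda}\le g(x)\lesssim\frac1{x+\lambda}.$$
If $X,Y\succeq0$ have spectra in this set and $\Phi\in\{\psi,\lambda g\}$, then
$$\|X_\lambda^{1/2}(\Phi(X)-\Phi(Y))Y_\lambda^{1/2}\|\lesssim\lambda\,\|X_\lambda^{-1/2}(X-Y)Y_\lambda^{-1/2}\|.$$

*Proof.* The scalar bounds follow from $\psi(x)\le e^{-Rx}$, $R\ge1/\lambda$ and $g(x)\le\min\{R,1/x\}$.

Differentiating the product gives $|\psi^{(i)}(x)|\le(2R)^ie^{-Rx}$. On $\mathcal I$, either $R\lambda=1$ or $x\ge c_0\lambda$. Hence $\lambda^i|\psi^{(i)}(x)|\lesssim e^{-x/(2\lambda)}$ for $i\le3$. So $\psi$ has bounded $C^3$ norm as a function of $t=\lambda/(x+\lambda)$.

Next, $\lambda g=t(1-\psi)/(1-t)$ has bounded $C^2$ norm in $t$. In the unsaturated case, the quotient is a divided difference of $\psi$ between $t$ and $1$. In the saturated case, $1-t\gtrsim1$ on $\mathcal I$, and the value at $t=1$ can be prescribed separately.

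Thus $\Phi(x)=f(t)$, where $f$ is supported in $[-1,2]$ and has bounded $C^2$ norm. We can therefore write $f'(t)=\int e^{\mathrm ist}w(s)\,ds$ with $\int|w|\lesssim1$. For $U=\lambda X_\lambda^{-1}$ and $V=\lambda Y_\lambda^{-1}$,
$$f(U)-f(V)=\int\!\!\int_0^1e^{\mathrm isaU}(U-V)e^{\mathrm is(1-a)V}\,da\;w(s)\,ds.$$
This standard identity (see Aleksandrov and Peller, 2016) can be checked on pairs of eigenvectors. The left and right unitary factors commute with $X_\lambda$ and $Y_\lambda$, respectively. Since $U-V=\lambda X_\lambda^{-1}(Y-X)Y_\lambda^{-1}$, the claim follows. ∎

Call $\Gamma\succeq0$ *regular* if
$$\|\Gamma\|\lesssim1,\qquad \operatorname{Tr}(\Gamma\Gamma_\lambda^{-1})\lesssim k,\qquad \mu_{\lfloor M/4\rfloor}(\Gamma)\lesssim\lambda,$$
and, in the saturated case, $\mu_{2M}(\Gamma)\gtrsim\lambda$.

**Lemma E.2 (Covariances).**

**(a)** Under Assumption 1, $H$ is regular.

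**(b)** Take $N\ge k$ independent copies of a centered Gaussian sequence of length $P$. Let $\Gamma$ be its position-averaged covariance and $\widehat\Gamma$ the empirical version. If $\operatorname{Tr}(\Gamma\Gamma_\lambda^{-1})\lesssim k$, then with probability at least $1-Ce^{-ck}$,
$$\|\Gamma_\lambda^{-1/2}(\widehat\Gamma-\Gamma)\Gamma_\lambda^{-1/2}\|\lesssim\sqrt{k/N},\qquad \operatorname{Tr}(\widehat\Gamma\Gamma_\lambda^{-1})\lesssim k.$$
If $\Gamma$ is regular and $N/k$ is large, then $\widehat\Gamma$ is regular on this event.

*Proof.* For $X=\sum_qX_q$ with $X_q\succeq0$, and for $a>1$ and $u,z>0$,
$$\operatorname{Tr}\big(X(X+uI)^{-1}\big)\le\sum_q\operatorname{Tr}\big(X_q(X_q+uI)^{-1}\big),\qquad \sum_j\min\{1,zj^{-a}\}\lesssim z^{1/a}.\tag{10}$$
Applied to (1), these give $\operatorname{Tr}(H(H+h(t)I)^{-1})\lesssim t$ for $t\ge1$. The choice $t=k$ gives the trace condition. The choice $t=cM$ gives $\mu_{\lfloor M/4\rfloor}(H)\lesssim h(M)\le\lambda$. Also (1) gives $\operatorname{Tr}H\lesssim1$ and $\mu_{2M}(H)\gtrsim h(M)$. This proves (a).

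For (b), we use Theorem 3.1 of Krahmer et al. (2014). Let a set of matrices have Frobenius radius $d_F$, operator radius $d_o$, and Talagrand functional $\gamma_2$ in operator norm. For a standard Gaussian vector $\zeta$, that theorem gives
$$\sup_X\big|\|X\zeta\|^2-\mathbb E\|X\zeta\|^2\big|\le C(\gamma_2^2+\gamma_2d_F+d_Fd_o)+t$$
outside an event of probability
$$2\exp\Big(-c\min\Big\{\frac{t^2}{d_o^2(\gamma_2+d_F)^2},\ \frac t{d_o^2}\Big\}\Big).$$

Write the data as a linear image of $\zeta$. Let $X_v\zeta$ list the inner products of all data points with $T^{-1/2}\Gamma_\lambda^{-1/2}v$. The matrix $X_v$ is linear in $v$ and has $N$ equal diagonal blocks. Hence
$$\|X_v\|_F=\|(I-F_\Gamma)^{1/2}v\|,\qquad \|X_v\|\le\|X_v\|_F/\sqrt N.$$
Over unit vectors $v$, we get $d_F\le1$ and $d_o\le N^{-1/2}$. The majorizing measure theorem gives $\gamma_2\lesssim\sqrt{k/N}$. Taking $t=\sqrt{k/N}$ proves the first bound.

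The trace is an average of $N$ independent nonnegative Gaussian quadratic forms, so Bernstein's inequality proves the second. Regularity of $\widehat\Gamma$ follows from $(1-\nu)\Gamma_\lambda\preceq\widehat\Gamma_\lambda\preceq(1+\nu)\Gamma_\lambda$. ∎

**Lemma E.3 (Removing the sketch).** Fix a regular $\Gamma$. There is an event $\Omega$ of probability at least $1-Ce^{-cM}$ on which $S\Gamma S^\top$ has spectrum in $\mathcal I$ and $\frac14\|x\|\le\|Sx\|\le2\|x\|$ on the range of $\Pi$. There is also a deterministic symmetric matrix $\bar\Psi$ commuting with $\Gamma$. For every fixed $\Delta\succeq0$ with $\operatorname{Tr}\Delta\lesssim1$, they satisfy:

**(a)** $0\preceq\bar\Psi\preceq CF_\Gamma$ and $0\preceq I-\bar\Psi\preceq C(I-F_\Gamma)$.

**(b)** $\mathbb E\big[\mathbf 1_\Omega\|(SA\Psi_\Gamma-S\Pi A\bar\Psi)\Delta^{1/2}\|_F^2\big]\lesssim M^{-2r}\operatorname{Tr}(F_\Gamma\Delta)$.

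**(c)** With $\Theta=S^\top g(S\Gamma S^\top)S$,
$$c\operatorname{Tr}(\Gamma\Gamma_\lambda^{-2}\Delta)-Ce^{-ck}\le\mathbb E\big[\mathbf 1_\Omega\|\Gamma^{1/2}\Theta\Delta^{1/2}\|_F^2\big]\lesssim\operatorname{Tr}(F_\Gamma\Delta)/\lambda.$$

*Proof.* Within this proof, write $F=F_\Gamma$, $\Psi=\Psi_\Gamma$, $Z=S\Gamma^{1/2}$, $G=ZZ^\top$ and $K=Z^\top Z$.

**Events.** We use three standard Gaussian estimates (Vershynin, 2018). Each fails with probability $O(e^{-cM})$.

- For fixed $X$, $\|SX\|\lesssim\|X\|+\|X\|_F/\sqrt M$.
- On a fixed subspace of dimension at most $M/4$, the singular values of $S$ lie in $[1/4,2]$.
- For a fixed projector $\Pi'$ of rank $2M$, $S\Pi'S^\top\succeq cI$.

Fix an eigenbasis of $\Gamma$, and let $\Pi_\Gamma$ project onto its leading $\lfloor M/4\rfloor$ vectors. Let $\Omega_0$ be the event that $\|S(I-F)^{1/2}\|\le C$, that $S$ is bounded below by $1/4$ on the range of $\Pi_\Gamma$, and, in the saturated case, that $G\succeq c_0\lambda I$. On $\Omega_0$ the spectrum of $G$ lies in $\mathcal I$.

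The event $\Omega\subset\Omega_0$ also requires the stated bounds on the range of $\Pi$, and
$$\|SA(I-\Pi)(I-F)^{1/2}\|\lesssim M^{-r}.\tag{11}$$

On $\Omega_0$, both $(I-\Pi_\Gamma)\Gamma^{1/2}$ and $S(I-\Pi_\Gamma)\Gamma^{1/2}$ have norm $O(\sqrt\lambda)$. Therefore $\|\Gamma^{1/2}v\|\le4\|Zv\|+C\sqrt\lambda\|v\|$ for all $v$, which gives
$$\Gamma_\lambda\preceq CK_\lambda.\tag{12}$$

**The mean.** Define $\bar\Psi=\mathbb E[\Psi\mid\Omega_0]$. Work in the chosen eigenbasis, with eigenvalues $\mu_i$ and sketch columns $s_i$. Flipping the sign of a column preserves $\Omega_0$ and conjugates $\Psi$ and $\Theta$ by that flip. So their conditional means are diagonal.

We have $\Psi_{ii}=1-\mu_is_i^\top g(G)s_i=\psi(K)_{ii}$. Lemma E.1 and (12) give $0\preceq\psi(K)\preceq CF$. Also $0\le1-\Psi_{ii}\le\min\{1,C\mu_i\|s_i\|^2/\lambda\}$. Averaging proves (a).

**A representation.** For fixed $y$, put $v=\Gamma^{1/2}\Gamma_\lambda^{-1}y$ and $w=Fy$. Then
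$$y=\Gamma^{1/2}v+w,\qquad \lambda\|v\|^2+\|w\|^2=y^\top Fy.$$
Since $\Psi\Gamma^{1/2}=\Gamma^{1/2}\psi(K)$,
$$\Psi y=w+(I-F)^{1/2}\big(\sqrt\lambda\,Uv-VSw\big),\tag{13}$$
where $U=\lambda^{-1/2}\Gamma_\lambda^{1/2}\psi(K)$ and $V=\Gamma_\lambda^{1/2}g(K)Z^\top$. By (12) and Lemma E.1, $\|U\|,\|V\|\lesssim1$ on $\Omega_0$. Together with (11), this gives
$$\mathbb E\big[\mathbf 1_\Omega\|SA(I-\Pi)\Psi y\|^2\big]\lesssim M^{-2r}y^\top Fy.\tag{14}$$

**Fluctuations.** For $S,S'\in\Omega_0$,
$$K-K'=Z^\top(S-S')\Gamma^{1/2}+\Gamma^{1/2}(S-S')^\top Z'.$$
By (12), $\|K_\lambda^{-1/2}(K-K')(K'_\lambda)^{-1/2}\|\lesssim\|S-S'\|$. Also
$$V-V'=\Gamma_\lambda^{1/2}(g(K)-g(K'))Z'^\top+\Gamma_\lambda^{1/2}g(K)\Gamma^{1/2}(S-S')^\top.$$
Lemma E.1 therefore gives $\|U-U'\|+\|V-V'\|\lesssim\|S-S'\|$.

Fix a unit vector $e$ and put $e'=(I-F)^{1/2}e$. The maps $S\mapsto U^\top e'$ and $S\mapsto V^\top e'$ are bounded and Lipschitz on $\Omega_0$ in the Frobenius metric. By Kirszbraun's theorem and projection onto a ball, they extend to all $S$ with the same bounds.

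Through (13), this extends $e^\top\Psi y$ to a function whose gradient has norm $O(\sqrt\lambda\|v\|+\|w\|+\|Sw\|)$. Apply the Gaussian Poincaré inequality to this extension. Since the conditional mean minimizes the squared error on $\Omega_0$,
$$\mathbb E\big[\mathbf 1_{\Omega_0}\big(e^\top(\Psi-\bar\Psi)y\big)^2\big]\lesssim y^\top Fy/M.$$
Sum over the eigenvectors $e$ of $A$ with $j\le M/4$, using weights $a_j^2$. These weights total $O(M^{1-2r})$, so
$$\mathbb E\big[\mathbf 1_\Omega\|S\Pi A(\Psi-\bar\Psi)y\|^2\big]\lesssim M^{-2r}y^\top Fy.$$
Combine this with (14) and sum over the columns $y$ of $\Delta^{1/2}$. This proves (b).

**The response.** On $\Omega_0$ we have $g(G)Gg(G)\preceq CG_\lambda^{-1}$. Also $\|G_\lambda^{-1/2}Sy\|\le\|v\|+\|Sw\|/\sqrt\lambda$. These give the upper bound in (c).

For the lower bound, put $G_{-i}=G-\mu_is_is_i^\top$ and $t_i=s_i^\top(G_{-i}+\lambda I)^{-1}s_i$. On $\Omega_0$, the Sherman–Morrison formula gives
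$$\Theta_{ii}\ge s_i^\top G_\lambda^{-1}s_i=\frac{t_i}{1+\mu_it_i}.$$
On $\Omega_0$, at most $M/4$ eigenvalues of $G$ exceed $C\lambda$, and the same holds for $G_{-i}$. Since $s_i$ is independent of $G_{-i}$, we have $t_i\gtrsim1/\lambda$ with probability $1-O(e^{-cM})$.

Thus $\mathbb E[\Theta\mid\Omega_0]$ is diagonal with entries $\gtrsim1/(\mu_i+\lambda)$. Jensen's inequality proves the lower bound with $\Omega_0$ in place of $\Omega$. Replacing $\Omega_0$ by $\Omega$ costs $O(e^{-ck})$ by Cauchy–Schwarz, because $\|g(G)\|\lesssim1/\lambda\le k^\alpha$ there. ∎
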